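# Exponential versus Non-Elementary Complexity of Active Manifold Identification for $L_0$ and $L_p$ Regularization Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal gradient method (PG) reaches the final support of an $L_0$ or $L_p$ $(0<p<1)$ regularized problem in finitely many iterations, and a recent complexity framework treats the two models alike. We ask how large the identification index can be in terms of the size of the data, and find that the models are far apart. We work with rational quadratic losses of condition number close to one, on which PG changes its support only $O(n)$ times. For $L_0$, the index is at most exponential in a polynomial of the input length, it can be $2^{\Omega(n)}$, and the final support is computable in polynomial space. For every rational $p\in(0,1)$, the index can be a tower of twos of height $\Omega(n)$, even when all entries come from a fixed finite set. Moreover, the waiting times between support changes can perform exact integer arithmetic with exponentiation. It follows, unconditionally, that no algorithm computes the final support in elementary time.

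**Keywords:** Active manifold, Proximal gradient method, Iterative thresholding, Resonance, Non-elementary complexity

**MSC Classification:** 90C26, 90C60, 65K05, 68Q17

## 1 Introduction

Consider the sparse regularization model

$$\min_{\mathbf x\in\mathbb R^n}F(\mathbf x):=r(\mathbf x)+\varphi(\mathbf x),\qquad \varphi(\mathbf x)=\tfrac12\mathbf x^\top Q\mathbf x-\mathbf c^\top\mathbf x, \tag{1}$$

where $Q\succ0$ and $r(\mathbf x)=\gamma\|\mathbf x\|_p^p$ with $0<p<1$. The case $r(\mathbf x)=\gamma\|\mathbf x\|_0$ is referred to as $p=0$. After $F$ is scaled so that the step size is one, PG reads

$$\mathbf x^{k+1}\in\mathrm{Prox}_r(W\mathbf x^k+\mathbf c),\qquad W:=I-Q. \tag{2}$$

When $W\succ0$, the support of $\mathbf x^k$ is constant from some smallest index $J$ onwards [2–6]. From then on the iterates lie on the final active manifold, where Newton-type steps become available [7].

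For convex problems, $J$ has been bounded in terms of a nondegeneracy margin at the solution [8–10]. For $p=0$, Lu [3] bounded the number of support changes, and also bounded $J$ provided that the minimizer on every support has a positive margin from the threshold. Tao and Zhang [1] dispensed with margins. For both $L_0$ and $L_p$, their framework gives

$$J\le B+\log_{1/q}B,\qquad B=\frac{F(\mathbf x^0)-F(\mathbf x^\infty)}{c_1\nu^2}. \tag{3}$$

Here $c_1$ is the descent constant and $\nu$ bounds the nonzero entries from below. The number $q<1$ is a factor by which $F(\mathbf x^k)-F(\mathbf x^\infty)$ contracts at every step that keeps the support. This factor depends on the whole trajectory, so (3) does not yet bound $J$ by the data. Two questions arise:

**Q1:** *Without margins, how large can $J$ be in terms of the size of rational data, and is the answer the same for $L_0$ and $L_p$?*

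**Q2:** *Can the final active manifold be computed without waiting for PG to reach it?*

**Contributions** We answer both questions on a class where $Q$ is close to the identity, $c_1$ and $\nu$ are constants, and $B=O(n)$.

- For $p=0$ and data of bit length $b$, we have $J\le2^{\mathrm{poly}(b)}$, and $J\ge 2^{\Omega(n)}$ occurs. The final support is computable in polynomial space (Theorem 6).
- For each rational $p\in(0,1)$, the index $J$ can be a tower of twos of height $\Omega(n)$. No algorithm whose running time is bounded by a tower of fixed height computes the final support (Theorem 5).

To our knowledge, this is the first separation of the two models by identification complexity. For comparison, gradient descent can spend exponential time near a chain of saddle points [11], and predicting the simplex method or online gradient descent is PSPACE-hard [12, 13].

The mechanism is as follows. On a fixed support, the $L_0$ iteration is affine with a symmetric matrix, so its residuals are sums of pure exponentials. For $p>0$, the curvature of the proximal map feeds the square of one mode into another. If their multipliers are $\mu$ and $\mu^2$, a term $k\mu^{2k}$ appears. An inactive coordinate at its threshold can compare this term with a residual $\mu^{2(k-T)}$ left by a support change at time $T$. It then switches on at $k\approx\mu^{-2T}$.

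The term $k\mu^{2k}$ is a classical Poincaré–Dulac resonance [14]. Directing a symmetric network by a hierarchy of weights is a technique from Hopfield networks [15, 16], and numbers are stored as time intervals in spiking networks [17]. The $L_0$ upper bound uses the standard dominant-root argument for linear recurrences; see, e.g., [18].

**Organization:** Section 2 fixes the problem class. Section 3 develops a framework for prescribing the waiting times of PG. Sections 4 and 5 treat the $L_p$ and $L_0$ models, and Section 6 lists what remains open.

## 2 Preliminaries and Basic Concepts

We write $I(\mathbf x)$ for the support of $\mathbf x$, and call a coordinate *on* if it is nonzero. The number of indices $k$ with $I(\mathbf x^k)\ne I(\mathbf x^{k+1})$ is denoted by $N$. Put $x\mathbin{\dot-}y=\max\{x-y,0\}$, $\mathrm{tow}(0)=1$ and $\mathrm{tow}(m+1)=2^{\mathrm{tow}(m)}$.

Unless stated otherwise, $\gamma=1/(2(1-p))$, which makes $\nu=1$. Define

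$$\zeta(x)=x+\gamma px^{p-1}\quad(x\ge1),\qquad \tau=\zeta(1),\qquad g=\zeta^{-1}:[\tau,\infty)\to[1,\infty).$$

Since $\zeta'(x)=1-\frac p2x^{p-2}$, we have $1\le g'\le2$.

**Lemma 1.** [19] *The map $\mathrm{Prox}_r$ acts coordinatewise. It sends $z$ to $0$ if $|z|<\tau$, and to $\mathrm{sign}(z)g(|z|)$ if $|z|>\tau$. Both values are minimizers if $|z|=\tau$.*

Ties are resolved to $0$. No tie occurs in our lower-bound instances. We call $\mathbf z=W\mathbf x+\mathbf c$ the *field*.

**Definition 1.** *For $0<\delta\le\rho\le1/4$, let $\mathcal Q(\delta,\rho)$ be the set of rational pairs $(W,\mathbf c)$, of any dimension, with $W$ symmetric, $\delta I\preceq W\preceq\rho I$ and $\|\mathbf c\|_\infty\le2\tau$. The problem* FINAL SUPPORT *asks, given such a pair and an index $i$, whether $i\in I(\mathbf x^\infty)$ when $\mathbf x^0=\mathbf 0$.*

On this class, $Q$ has condition number at most $1/(1-\rho)$. Its least eigenvalue exceeds $\gamma p(1-p)/\nu^{2-p}=p/2$, which is the strong convexity hypothesis of [1]. The next facts are standard; compare [1, 3].

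**Proposition 1** *Let $(W,\mathbf c)\in\mathcal Q(\delta,\rho)$. Then PG converges and $J<\infty$. If $k\geq1$ and $\mathbf x^k,\mathbf x^{k+1}$ have the same sign pattern, then $\|\mathbf x^{k+1}-\mathbf x^k\|\le2\rho\|\mathbf x^k-\mathbf x^{k-1}\|$. If $\mathbf x^0=\mathbf 0$, then $F(\mathbf x^0)-\inf F\le4\tau^2n$ and $N\le8\tau^2n/\delta$.*

*Proof* Since $Q\preceq(1-\delta)I$, each step decreases $F$ by at least $\frac\delta2\|\mathbf x^{k+1}-\mathbf x^k\|^2$. A step that changes the sign pattern has length at least $1$, provided $k\ge1$ or $\mathbf x^0=\mathbf 0$. Also $F(\mathbf x)\ge\frac14\|\mathbf x\|^2-\mathbf c^\top\mathbf x\ge-\|\mathbf c\|^2$. This bounds the number of changes. The contraction estimate follows from $g'\le2$, and it implies convergence. □

The Kalmár elementary functions are those computable in time bounded by a tower of exponentials of fixed height. We use the following basis theorem.

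**Proposition 2** (Mazzanti [20], Marchenkov [21]) *Every Kalmár elementary function on $\mathbb N$ is obtained by substitution from $x+y$, $x\mathbin{\dot-}y$, $\lfloor x/y\rfloor$ and $2^x$, where $\lfloor x/0\rfloor=0$.*

## 3 A Framework for Prescribing Waiting Times

Fix a finite set $\mathcal C\subset\mathbb Q$. A *schedule* is a list of phases $1,\dots,m$, with variables $d_1,\dots,d_m$ for their durations, subject to three conditions.

**(S-i)** Each phase $j$ is either *idle* or carries a *test* $P_j=\sum_MC_MM$, with at most five monomials $M$ and coefficients $C_M\in\mathcal C$.

**(S-ii)** The monomials of $P_j$ are taken from Table 1 and are all of one kind. Their indices lie in $\{2,\dots,j\}$, with $i<i'$. Kind 0 is used when $p=0$, and kinds 1 and 2 when $p>0$. Inside $P_j$, the variable $d_j$ is replaced by a running count $\ell$.

**(S-iii)** Each $d_i$ occurs in at most 30 monomials of the schedule.

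**Table 1** Monomials and their tracks. The last four columns are explained in Section 3.1.

| Monomial | Kind | Phase $i$ | Between $i$ and $i'$ | Phase $i'$ | Later phases up to $j$ |
|---|---|---|---|---|---|
| $2^{d_i}$ | 0 | $\mathsf L(2\lambda)$ | | | $\mathsf L(\lambda)$ |
| $4^{d_i}$ | 0 | $\mathsf L(4\lambda)$ | | | $\mathsf L(\lambda)$ |
| $d_i$ | 1 | $\mathsf R(\lambda)$ | | | $\mathsf L(\lambda^2)$ |
| $d_i2^{d_{i'}}$ | 1 | $\mathsf R(\lambda)$ | $\mathsf L(\lambda^2)$ | $\mathsf L(2\lambda^2)$ | $\mathsf L(\lambda^2)$ |
| $d_i^2d_{i'}$ | 2 | $\mathsf R(\lambda)$ | $\mathsf L(\lambda^2)$ | $\mathsf R(\lambda^2)$ | $\mathsf L(\lambda^4)$ |

**Theorem 3** *Let $p\in[0,1)$ be rational and $\rho\in(0,1/4]$. There are $\delta,r_0>0$ and a finite set $\mathcal D\subset\mathbb Q$, depending only on $p,\rho,\mathcal C$, with the following property. From a schedule with $m$ phases one can compute in polynomial time a pair $(W,\mathbf c)\in\mathcal Q(\delta,\rho)$ of dimension $O(m)$, with entries in $\mathcal D$ and with distinguished coordinates $s_1,\dots,s_m$.*

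*For every $\mathbf x^0$ with $\|\mathbf x^0\|_\infty\le r_0$, there are times $4=t_0\le t_1\le\dots\le t_m\le\infty$ such that the following hold whenever $t_{j-1}<\infty$, with $d_j=t_j-t_{j-1}$.*

*(i) If phase $j$ is idle, then $d_j=5$.*

*(ii) If phase $j$ carries a test, then*

$$d_j=4+\min\Big\{\ell\ge1:\ \sum_MC_MM\,(1+E_M(\ell))>0\Big\},\qquad |E_M(\ell)|\le\frac{4^{-t_{i-1}}}{40}, \tag{4}$$

*where $i$ is the first index of $M$ and $\min\emptyset=\infty$. If $p=0$, then $E_M=0$.*

*(iii) We have $s_j\in I(\mathbf x^\infty)$ if and only if $t_j<\infty$, and in that case $J\ge t_j$.*

### 3.1 The Construction

Call $x>1$ *admissible* if $x$ and $x^p$ are rational. Admissible points accumulate at $1$, and $\zeta$ and its derivatives are rational there. We choose the following, in this order and independently of the schedule:

1. an admissible $\xi$ with $\varepsilon:=\zeta(\xi)-\tau\le\min\{10^{-7},\rho/1000\}$;
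2. a rational $\lambda>0$, sufficiently small in terms of $\varepsilon$;
3. an admissible $x_*$ with $z_*:=\zeta(x_*)\le\tau+\lambda^4/4$, for which we put $\sigma:=\zeta'(x_*)\in(\frac12,1]$;
4. a rational $\theta>0$, sufficiently small in terms of the preceding choices.

Constants in $O(\lambda)$ are absolute. The constants in other error terms may depend on choices 1–3, but not on $\theta$, the schedule or the time.

*Joining* two coordinates with a weight means putting that weight in the two corresponding entries of $W$. Joining a coordinate to a group means dividing the weight equally among the group. Entries not mentioned are zero.

**Controllers.** Each $j\in\{0,\dots,m\}$ has a controller with six coordinates: a sensor $s$, relays $a_1,a_2,e$, an inhibitor $\iota$ and a pulse $\pi$. Their entries in $W$ and $\mathbf c$ are defined by the following values of $(z-\tau)/\varepsilon$:

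$$\begin{aligned}
s&:\ 40s+37a_1, & e&:\ -1+2a_2+30e-3\pi,\\
a_1&:\ -1+37s+700a_1+2a_2-35\iota,\qquad & \iota&:\ 4-35a_1+30\iota-3\pi,\\
a_2&:\ -1+2a_1+5a_2+2e, & \pi&:\ 1-3e-3\iota+\pi.
\end{aligned} \tag{5}$$

The coefficient matrix is symmetric. The sensor's entry of $\mathbf c$ is adjusted by $O(\theta)$ below. We write $s_j,e_j,\iota_j,\pi_j$ for the coordinates of controller $j$.

**Cells.** A *linear cell* $\mathsf L(\mu)$ has one coordinate, of sign $+$. A *resonant cell* $\mathsf R(\mu)$ has two coordinates, of signs $+$ and $-$. Their diagonal blocks in $W$ are, respectively,

$$(\sigma\mu)\qquad\text{and}\qquad\frac\sigma2\begin{pmatrix}\mu^2+\mu&\mu^2-\mu\\ \mu^2-\mu&\mu^2+\mu\end{pmatrix}.$$

Let $w$ be the row sum of the block, which is also its least eigenvalue. All cells that we use have $\lambda^4/2\le w\le4\lambda$. Each coordinate of the cell has $\mathbf c$-entry

$$c_{\rm cell}=z_*-wx_*\le\tau-w/2. \tag{6}$$

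The *output* of a cell is the mean of its coordinates minus $x_*$.

Each cell has a *window* $(i,j)$ with $i<j$, which stands for phases $i+1,\dots,j$. Each of its coordinates is joined to $\iota_i$ and to $e_j$ with weight $-2w$. Every cell with $i=0$ uses a private copy of controller $0$. Cells play three roles.

- A *source* is a cell $\mathsf L(\lambda)$ with $i=0$. It is joined to $\pi_0$ with weight $(wx_*+\theta\sigma\lambda)/\xi$.
- A *successor* has a predecessor cell whose window ends at $i$. Its coordinate of sign $\pm$ is joined to the predecessor with weight $\pm\theta\sigma\mu$, and to $\pi_i$ with weight $(w\mp\theta\sigma\mu)x_*/\xi$.
- The *enabler* of phase $j$ is a cell $\mathsf L(\lambda)$ with window $(j-1,j)$. It is joined to $\pi_{j-1}$ with weight $wx_*/\xi$.

**Tracks and sensors.** Each monomial $M$ of a test $P_j$ has its own *track*. This is a source with window $(0,i-1)$, followed by the chain of successors in its row of Table 1. Cells with an empty window are omitted.

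For $j\ge1$, the sensor $s_j$ is joined to the enabler of phase $j$ with weight $\theta$. It is joined to the last cell of each track of $P_j$ with a weight $\beta_M$, to be fixed in Section 3.3 subject to $\sum_M|\beta_M|\le\theta/4$. Its $\mathbf c$-entry is $\tau-(\theta+\sum_M\beta_M)x_*$, increased by $\theta/4$ if the phase is idle. The $\mathbf c$-entry of $s_0$ is $\tau+\theta/4$.

**Lemma 2.** *The pair $(W,\mathbf c)$ belongs to $\mathcal Q(\lambda^4/8,\rho)$.*

*Proof* By (S-i) and (S-iii), each coordinate has boundedly many neighbors. Hence the absolute row sums of $W$ are at most $774\varepsilon+O(\lambda)\le1000\varepsilon\le\rho$. The bound on $\mathbf c$ is immediate.

For the quadratic form of (5), we use

$$74|sa_1|\le37s^2+37a_1^2,\qquad 70|a_1\iota|\le613a_1^2+2\iota^2.$$

We also use $4|ua_2|\le2u^2+2a_2^2$ for $u=a_1,e$, and $6|u\pi|\le27u^2+\pi^2/3$ for $u=e,\iota$. The form is therefore at least $3s^2+48a_1^2+a_2^2+e^2+\iota^2+\pi^2/3$.

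Set $\theta=\beta_M=0$ for the moment. A cell coordinate $x$ with window $(i,j)$ then contributes at least

$$wx^2+2wx\Lambda\ge\tfrac w2x^2-2w\Lambda^2,\qquad\Lambda=x_*\pi_i/\xi-2\iota_i-2e_j.$$

The terms $2w\Lambda^2$ sum to $O(\lambda)$ times the squared norm of the controller coordinates. The controller blocks contribute at least $\varepsilon/3$ times that squared norm, and absorb them. Thus the matrix is at least $\frac{\lambda^4}4I$. Restoring $\theta$ and $\beta_M$ changes it by $O(\theta)$ in norm. □

### 3.2 The Support Pattern

**Lemma 3.** *Let $\|\mathbf x^0\|_\infty\le\theta/8$. Let $f_j$ be the first time $k\ge1$ at which $s_j$ is on, possibly $\infty$, and put $t_j=f_j+3$. The following hold at all times $k\ge1$.*

*(a) Every coordinate is zero or lies in $[1,1+2000\varepsilon]$.*

*(b) In controller $j$, the coordinates $s,a_1,a_2,e$ are on exactly from the times $f_j,f_j+1,f_j+2,t_j$, respectively. The inhibitor is on exactly at the times $1,\dots,f_j+1$. The pulse is on exactly at the times $1$ and $t_j$, and it equals $\xi$ at time $t_j$.*

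*(c) The coordinates of a cell with window $(i,j)$ are on exactly when $t_i<k\le t_j$, and they then equal $x_*+O(\theta)$.*

*(d) Every copy of $s_0$ is on at time $1$. For $j\geq1$, the sensor $s_j$ is off when $k\le t_{j-1}+1$.*

*Proof* We use induction on $k$. In the first step, $W\mathbf x^0$ changes each field by at most $\theta/32$. This is below all the margins that follow, so we may treat $\mathbf x^0$ as $\mathbf 0$.

(a) By the induction hypothesis, every field is within $1000\varepsilon$ of $\tau$. Now use $g'\le2$.

(b) In (5), replace the nonzero values by $1$ and ignore the cells and the sensor adjustment. This changes each expression by less than $774\cdot2000\varepsilon+O(\lambda)/\varepsilon<1/2$. With values in $\{0,1\}$, each of the following decisions has margin at least $1$.

- Once on, $s$ stays on.
- The relay $a_1$ is off until the step after $s$ is on. From then on its expression is at least $-1+37-35$.
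- The relay $a_2$ follows $a_1$ one step later. So does $e$ after $a_2$, because $\pi$ is off at time $f_j+2$. Both stay on.
- The inhibitor is on exactly when $a_1$ was off one step earlier.
- The pulse is on exactly when $e$ and $\iota$ were both off one step earlier.

This gives the stated times. At time $t_j-1$, the pulse and all its neighbors are off. Its field is then exactly $\tau+\varepsilon$, so its next value is $\xi$.

(c) Before time $t_i$, the pulse $\pi_i$ is on only at time $1$, when $\iota_i$ outweighs it. So the cell's fields are at most $c_{\rm cell}+O(\theta)$, which is below $\tau$ by (6).

At time $t_i$ we have $\pi_i=\xi$ and $\iota_i=0$, and $e_j=0$ by (d). The fields equal $z_*+O(\theta)>\tau$, so the cell switches on. Inside the window, $\pi_i,\iota_i,e_j$ are off before time $t_j$. The largest deviation $\Delta_k$ of the cell from $x_*$ therefore satisfies $\Delta_{k+1}\le8\lambda\Delta_k+O(\theta)$. It remains $O(\theta)$, and the cell stays on.

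At time $t_j$, the relay $e_j$ lowers the fields to at most $z_*-2w+O(\theta)<\tau$. Afterwards they are again at most $c_{\rm cell}+O(\theta)$.

(d) The initial field of $s_0$ is $\tau+\theta/4$. For $j\ge1$, as long as $s_j$ is off, its field satisfies

$$z-\tau=\theta\,y_{\rm en}+\sum_M\beta_My_M+\begin{cases}\theta/4&\text{if phase $j$ is idle},\\0&\text{otherwise},\end{cases} \tag{7}$$

where $y_{\rm en}$ and $y_M$ are the outputs of the enabler and of the last cells. Up to time $t_{j-1}$ we have $y_{\rm en}=-x_*$ and $|y_M|\le2$. Hence (7) is at most $-\theta/2$. □

### 3.3 Resonance and the Proof of Theorem 3

For $y$ near zero, put

$$H(y)=g(z_*+\sigma y)-x_*=y+Ky^2+O(y^3),\qquad K=-\frac{\zeta''(x_*)}{2\sigma}\in\mathbb Q.$$

If $p=0$, then $H(y)=y$. If $p>0$, then $K\ne0$.

Define the *input* $\eta$ of a cell with window $(i,j)$ as follows. It is $\theta$ for a source, $0$ for an enabler, and $\theta$ times the predecessor's output at time $t_i$ for a successor. Since $\pi_i=\xi$ at time $t_i$, the cell's fields at that time are exactly $z_*\pm\sigma\mu\eta$.

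By Lemma 3, at the times $t_i<k<t_j$ all neighbors of the cell are off, except possibly a sensor joined to it. Count time from $t_i$. Until the window ends or that sensor switches on, the cell obeys exactly

$$\begin{aligned}
\mathsf L(\mu):&\quad y_{k+1}=H(\mu y_k), && y_0=\eta,\\
\mathsf R(\mu):&\quad v_{k+1}\pm u_{k+1}=H(\mu^2v_k\pm\mu u_k), && (u_0,v_0)=(\eta,0).
\end{aligned} \tag{8}$$

For $k\ge1$ its coordinates are $x_*+y_k$ or $x_*+v_k\pm u_k$, so its output is $y_k$ or $v_k$.

**Lemma 4.** *Let $0<\mu\le1/2$ and let $|\eta|$ be sufficiently small. The outputs in (8) have modulus at most $|\eta|$. Uniformly in $k\ge1$,*

$$y_k=\mu^k\eta\,(1+O(\eta)),\qquad\text{and, if } p>0,\qquad v_k=Kk\mu^{2k}\eta^2(1+O(\eta)).$$

*Proof* Near zero, $|H(y)|\le\frac32|y|$. Hence $|y_k|$ and $\Delta_k:=|u_k|+|v_k|$ are at most $(3/4)^k|\eta|$. The first formula follows by multiplying the relations $y_{k+1}=\mu y_k(1+O(y_k))$.

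Put $a=\mu^2v_k$ and $h=\mu u_k$. By Taylor's theorem, there are points $y',y''$ within $|h|$ of $a$ such that

$$\begin{aligned}
u_{k+1}&=hH'(y')=\mu u_k(1+O(\Delta_k)),\\
v_{k+1}&=H(a)+\tfrac12h^2H''(y'')=\mu^2v_k(1+O(\Delta_k))+K\mu^2u_k^2(1+O(\Delta_k)).
\end{aligned}$$

Thus $u_k=\mu^k\eta(1+O(\eta))$. For $\eta\neq0$, the numbers $V_k=v_k/(K\mu^{2k}\eta^2)$ satisfy $V_0=0$ and

$$V_{k+1}=V_k(1+O(\Delta_k))+1+O(\eta).$$

Since $\sum_k\Delta_k=O(\eta)$, unrolling this recursion writes $V_k$ as a sum of $k$ terms, each equal to $1+O(\eta)$. □

*Proof of Theorem 3* Take $\delta=\lambda^4/8$, $r_0=\theta/8$, and the times $t_j$ of Lemma 3. Assertion (iii) follows from Lemma 3(b).

By (8), the enabler of phase $j$ has output zero from time $t_{j-1}+1$ until $s_j$ switches on. Let $\ell\geq1$ be the least count for which (7) is positive at time $t_{j-1}+\ell$. Then $f_j=t_{j-1}+\ell+1$ and $d_j=\ell+4$. In an idle phase $\ell=1$, which proves (i).

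For (ii), let $\omega(k)>0$ be the output at time $k$ of a source that is never switched off. Lemma 4 gives

$$\omega(k)=O(\theta\lambda^k),\qquad \omega(k+k')=\lambda^{k'}\omega(k)\big(1+O(\omega(k))\big).$$

Follow a track whose source ends at time $T=t_{i-1}$. All later inputs on this track have modulus at most $\omega(T)$. Suppose that a cell runs for $d$ steps, and that its predecessor's final output is $A\omega^a$, with $\omega$ evaluated at the current time. By Lemma 4, up to a factor $1+O(\omega(T))$, the cell's output is

$$\theta\,h^dA\,\omega^a\ \text{ for }\mathsf L(h\lambda^a),\qquad\qquad K\theta^2\,d\,A^2\omega^{2a}\ \text{ for }\mathsf R(\lambda^a).$$

Apply these two rules along the row of Table 1 for a monomial $M$ of kind $\varkappa$. At time $k=t_{j-1}+\ell<f_j$, we obtain

$$y_M=\kappa_M\,\omega(k)^{2^\varkappa}M\,\big(1+O(\theta\lambda^{t_{i-1}})\big). \tag{9}$$

Here $\kappa_M\neq0$ is a product of powers of $\theta$ and, if $p>0$, of $K$. It ranges over a finite set of rationals. For small $\theta$, the error in (9) obeys the bound in (4). It vanishes if $p=0$.

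Finally, set $\beta_M=\theta'C_M/\kappa_M$. The rational $\theta'>0$ is chosen so small that $\sum_M|\beta_M|\le\theta/4$ for every possible test. Then (7) is a positive multiple of the sum in (4), which proves (ii). The construction uses $O(m)$ coordinates and finitely many distinct entries. □

## 4 Identification Complexity of the $L_p$ Model

A *program* of length $m$ is a list of $m$ instructions. Each produces one of the values

$$1,\qquad x,\qquad x+y,\qquad x\mathbin{\dot-}y,\qquad 2^x,\qquad\lfloor x/(y+1)\rfloor,$$

where $x$ and $y$ are values of earlier instructions.

**Theorem 4** (Exact arithmetic by waiting) *Let $p\in(0,1)$ be rational and $\rho\in(0,1/4]$. There are $\delta,r_0>0$ and a finite set $\mathcal D\subset\mathbb Q$ with the following property. From a program of length $m$ one can compute in polynomial time a pair in $\mathcal Q(\delta,\rho)$, of dimension $O(m)$ and with entries in $\mathcal D$, and a coordinate $s$. For every $\mathbf x^0$ with $\|\mathbf x^0\|_\infty\le r_0$:*

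*(i) $J$ exceeds every value of the program;*

*(ii) $s\in I(\mathbf x^\infty)$ if and only if the last value is nonzero.*

*Proof* By inserting chains of copy instructions, we may assume that each value is used as an operand at most twice. This multiplies the length by at most a constant. We say that a phase of duration $d$ *holds* the number $d-5$. In (4), this number is $\ell-1$ for the minimizing $\ell$.

**The schedule.** Phase 1 is idle. Each instruction then receives a block of six consecutive phases $U,U',X,Y,Y',Z$, of which $U$ and $U'$ are idle. For an integer $G$, the test

$$P[G]=\ell-G-\tfrac12$$

first becomes positive when $\ell-1=\max\{G,0\}$. We assign tests as follows.

- Phases $X$ and $Y$ copy the operands. Each carries $P[d_A-5]$, where $A$ is the $Z$-phase of the block that computed the operand. If the operand is absent, the phase is idle. Write $x=d_X-5$ and $y=d_Y-5$.
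- Phase $Y'$ carries $P[y+1]$.
- Phase $Z$ carries $P[1]$, $P[x]$, $P[x+y]$, $P[x-y]$ or $P[2^x]$, according to the instruction. For a division it carries $(y+1)\ell-x-\frac12$, which first becomes positive when $\ell-1=\lfloor x/(y+1)\rfloor$.

Since $d_U=d_{U'}=5$, the identities

$$1=\frac{d_U}5,\qquad 2^x=\frac{d_U2^{d_X}}{160}$$

express every test except division through monomials of kind 1. For division we use $d_{Y'}^2-d_Y^2=2y+11$, which gives

$$(y+1)\ell-x-\frac12=\frac{d_{Y'}^2\ell}2-\frac{d_Y^2\ell}2-\frac{9d_U^2\ell}{50}-\frac{d_U^2d_X}{25}+\frac{9d_U^2d_{U'}}{250}.$$

These are five monomials of kind 2.

After the last block, we append one phase with the test $d_Z-\frac{11}{10}d_U$, formed from that block. This test equals the last value minus $\frac12$. Let $s$ be the sensor of the appended phase. Conditions (S-i)–(S-iii) hold, with a fixed set of coefficients of modulus at most $2$. We apply Theorem 3.

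**The errors do not change any duration.** We use induction on the phases. Consider a block that starts at time $T$, so that $T\ge t_1=9$. Its operands are held by earlier phases, so $x,y\le T$. Hence every number that the block should hold is at most $2^T$.

Let $\ell$ range up to its intended final value. Then $\ell\le2^T+1$, and $\ell\le T+1$ in a division. A monomial that involves only this block is therefore at most

$$\max\{160\cdot2^T,\ (T+6)^3\}\le4^T,$$

and its relative error in (4) is at most $4^{-T}/40$. The only other monomials are the $d_A$. If phase $A$ lies in a block starting at time $T'$, then $d_A\le2^{T'}+5\le4^{T'}$, and its relative error is at most $4^{-T'}/40$.

Each monomial thus has absolute error at most $1/40$, and each test has error at most $5\cdot2/40=1/4$. The exact tests take values in $\mathbb Z+\frac12$, so their signs are unchanged. Consequently, each phase $Z$ holds the value of its instruction.

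The appended test does not involve $\ell$, so the same estimate holds for all $\ell$. That phase ends if and only if the last value is nonzero. Both assertions now follow from Theorem 3(iii). □

**Theorem 5** (Non-elementary complexity) *Let $p\in(0,1)$ be rational and $\rho\in(0,1/4]$. There are $\delta,r_0,c_0>0$ and a finite set $\mathcal D\subset\mathbb Q$ such that the following hold.*

*(i) For every large $n$, some pair in $\mathcal Q(\delta,\rho)$ of dimension $n$, with entries in $\mathcal D$, has*

$$J\ge\mathrm{tow}(\lfloor c_0n\rfloor)\qquad\text{for all }\|\mathbf x^0\|_\infty\le r_0.$$

*(ii) Every language decidable in time $O(\mathrm{tow}(m))$ on inputs of length $m$ reduces in polynomial time to* FINAL SUPPORT *on $\mathcal Q(\delta,\rho)$. In particular,* FINAL SUPPORT *is not decidable in elementary time.*

*Proof* (i) Apply Theorem 4 to the program that starts from $1$ and exponentiates $\lfloor c_0n\rfloor$ times. For small $c_0$, the dimension is at most $n$. Pad with isolated coordinates having $W$-entry $\delta$ and $\mathbf c$-entry $0$.

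(ii) Put $\bar y=1\mathbin{\dot-}(1\mathbin{\dot-}y)$. Checking the cases $y=0$ and $y>0$ gives

$$\Big\lfloor\frac xy\Big\rfloor=\Big\lfloor\frac x{(y\mathbin{\dot-}1)+1}\Big\rfloor\mathbin{\dot-}\Big(\Big\lfloor\frac{x+x}{\bar y+1}\Big\rfloor\mathbin{\dot-}x\Big).$$

By Proposition 2, every elementary function is therefore computed from its arguments by a fixed list of instructions.

Let a Turing machine decide the language within $\mathrm{tow}(m+m_0)$ steps, where $m_0$ is a constant. Encode a word by the integer whose binary expansion is $1$ followed by that word. Let $\chi(u,t)$ be $1$ if the machine accepts the word with code $u$ within $t$ steps, and $0$ otherwise. The function $\chi$ is computable in time polynomial in $u+t$, so it is elementary.

Given a word of length $m$, a program builds its code $u$ with $O(m)$ additions and $t=\mathrm{tow}(m+m_0)$ with $m+m_0$ exponentiations. It then evaluates $\chi(u,t)$. Theorem 4(ii) completes the reduction. By the time hierarchy theorem, some language decidable in time $O(\mathrm{tow}(m))$ is not elementary, which gives the last assertion. □

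**Remark 1** Theorem 5 is consistent with (3), and it shows how close to one the factor $q$ can be forced to lie. Take $\mathbf x^0=\mathbf 0$. The last support change gives $F(\mathbf x^{J-1})-F(\mathbf x^\infty)\ge\delta/2$, and at least $J-N$ earlier steps keep the support. Hence $4\tau^2n\,q^{J-N}\ge\delta/2$, and

$$1-q\le\frac{\ln(8\tau^2n/\delta)}{J-N}.$$

On the instances of Theorem 5(i), the quantity $1/(1-q)$ is therefore at least a tower of height $\Omega(n)$. Yet on each visited manifold, the step lengths contract by the factor $2\rho$.

**Remark 2** Let $L=\lambda_{\max}(Q)$. Appending an isolated coordinate with $Q$-entry $1$ and $\mathbf c$-entry $0$ makes the step size exactly $1/L$ and leaves the other coordinates unchanged. So both lower bounds also hold for this customary step size.

**Remark 3** In Theorem 5(i), every sensor eventually switches on. By the proof of Lemma 3, all fields at $\mathbf x^\infty$ are then separated from the threshold by a margin independent of $n$. The degeneracy occurs only on intermediate manifolds, so a margin condition at the limit does not remove it.

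## 5 Identification Complexity of the $L_0$ Model

For $p=0$, no factor $k$ can multiply an exponential. The next lemma turns this into a bound on waiting times.

**Lemma 5.** *Let $G$ be a diagonalizable integer $d\times d$ matrix with nonnegative real eigenvalues and $\|G\|\le R$, where $R\ge2$. Let $\mathbf u,\mathbf v$ be integer vectors of norm at most $U$, where $U\ge1$, and put $A=U^2(2R)^d$. Then the sign of $\mathbf u^\top G^k\mathbf v$, in $\{-1,0,1\}$, is constant for*

$$k>R^{d^2+1}\log_2\big(dA^dR^{d^2+d}\big).$$

*Proof* Let $\mu_1>\mu_2>\cdots$ be the distinct eigenvalues. The minimal polynomial $f(t)=\prod_i(t-\mu_i)$ has integer coefficients, so $\prod_{i\ne j}|\mu_i-\mu_j|$ is a positive integer. Each factor is at most $R$. Therefore

$$|\mu_i-\mu_j|\ge R^{-d^2}\quad(i\ne j),\qquad R^{-d^2}\le|f'(\mu_i)|\le R^d.$$

Lagrange interpolation gives

$$\mathbf u^\top G^k\mathbf v=\sum_i\frac{\alpha_i}{f'(\mu_i)}\mu_i^k,\qquad\alpha_i=\mathbf u^\top\prod_{j\ne i}(G-\mu_jI)\mathbf v,\qquad|\alpha_i|\le A.$$

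Since $(f(t)-f(\mu))/(t-\mu)\in\mathbb Z[t,\mu]$, the $\alpha_i$ are the values of a single integer polynomial at the $\mu_i$. So $\alpha_i$ is an algebraic integer whose conjugates are among the $\alpha_j$. Taking its norm shows that $\alpha_i=0$ or $|\alpha_i|\ge A^{1-d}$.

If every $\alpha_i\mu_i$ vanishes, the sequence is zero for $k\ge1$. Otherwise, let $i$ be the first index with $\alpha_i\ne0$. Its term has modulus at least $A^{1-d}R^{-d}\mu_i^k$. For $j>i$ with $\mu_j>0$, we have

$$\mu_i/\mu_j\ge1+R^{-d^2-1}\ge2^{R^{-d^2-1}}.$$

The remaining terms thus total at most $dAR^{d^2}2^{-kR^{-d^2-1}}\mu_i^k$ in modulus. In the stated range, term $i$ dominates. □

**Theorem 6** (Exponential complexity) *Let $p=0$.*

*(i) Let $W,\mathbf c,\mathbf x^0$ and $\gamma>0$ be arbitrary rational data of total bit length $b$, with $W$ symmetric and $0\prec W\prec I$. Then $J\le2^{N\,\mathrm{poly}(b)}$.*

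*(ii) On each class $\mathcal Q(\delta,\rho)$, with $\mathbf x^0=\mathbf 0$, we have $J\le2^{\mathrm{poly}(b)}$, and* FINAL SUPPORT *belongs to PSPACE.*

*(iii) For every $\rho\in(0,1/4]$, there are $\delta>0$ and pairs in $\mathcal Q(\delta,\rho)$, with entries in a fixed finite set, for which $J\ge2^{\Omega(n)}$ from $\mathbf x^0=\mathbf 0$.*

*Proof* (i) Here the proximal map keeps $z_i$ if $z_i^2>2\gamma$, and returns $0$ otherwise. Let $D\le2^{b}$ be a common denominator of the data. Fix $T\ge1$, let $\Pi$ be the coordinate projection onto $S=I(\mathbf x^T)$, and put

$$G_0=D\begin{pmatrix}\Pi W\Pi&\Pi\mathbf c\\0&1\end{pmatrix},\qquad\mathbf v_0=D^{T+1}\begin{pmatrix}\mathbf x^T\\1\end{pmatrix}.$$

Both are integral, and $\|\mathbf x^T\|\le\|\mathbf x^0\|+T\|\mathbf c\|$. The block $\Pi W\Pi$ is symmetric with spectrum in $[0,1)$. Hence $G_0$ and $G_0\otimes G_0$ are diagonalizable with nonnegative eigenvalues.

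While the support remains $S$, the vector $(\mathbf x^{T+k},1)$ is a positive multiple of $G_0^k\mathbf v_0$. So $z_i^2-2\gamma$ at time $T+k$ is a positive multiple of

$$\mathbf u_i^\top(G_0\otimes G_0)^k(\mathbf v_0\otimes\mathbf v_0),$$

where $\mathbf u_i$ is an integer vector of bit length $\mathrm{poly}(b)$. Apply Lemma 5 with $d=(n+1)^2$, $\log R\le\mathrm{poly}(b)$ and $\log U\le T\,\mathrm{poly}(b)$. All these signs are constant from some $k_0\le2^{\mathrm{poly}(b)}T$ onwards.

If the support is $S$ through time $T+k_0+1$, the constant signs select $S$ forever. Thus the next support change, if there is one, occurs by time $2^{\mathrm{poly}(b)}T$. Starting from $T=1$ and repeating at most $N$ times proves (i).

(ii) The bound follows from (i) and Proposition 1. To find the final support, run a binary counter $k$ up to this bound. Store only the times and supports of the changes found so far, which takes polynomial space. Given this list, repeated squaring produces a division-free arithmetic circuit of polynomial size that computes a positive multiple of $z_i^2-2\gamma$ at time $k$. The sign of an integer given by such a circuit is decidable in the counting hierarchy, and hence in PSPACE [22]. This determines the next support.

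(iii) Apply Theorem 3 to two idle phases followed by the tests $P_j=2^\ell-\frac34\,4^{d_{j-1}}$ for $3\le j\le m$. By (4), $d_j=2d_{j-1}+4$. Hence $J\ge t_m\ge2^m$, while $n=O(m)$. □

## 6 Conclusion

On the class studied here, the $L_0$ and $L_p$ models share sufficient descent, a lower bound on nonzero entries, $O(n)$ support changes, and fast contraction between changes. These properties do not determine the identification complexity. For $L_0$ it is exponential in the worst case, and the final manifold is computable in polynomial space. For every rational $p\in(0,1)$, the index can reach a tower of linear height, and predicting the final manifold is non-elementary.

The results concern the exact iteration on worst-case data. The lower bounds are stable under small changes of $\mathbf x^0$, but they rely on exact relations among $W$, $\mathbf c$ and $\gamma$, with a step size close to $1/L$. We prove no upper bound on $J$ for $p>0$, and we do not know whether FINAL SUPPORT is decidable in that case. Whether the separation holds for ADMM and for the accelerated method of [1] also remains open.
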